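# The Price of Saving Interventions with Latent Variables When Only the Response Is Observed

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Zhou (NeurIPS 2021) identify the effects of $p$ decision variables on a response by single-variable interventions under which only the response is seen. They ask whether the exponential cost of their method can be reduced. We construct a partial ancestral graph on which, under their assumptions, one intervention can identify all $p$ effects where their method spends $p$. We then bound the price of such savings. For every well-conditioned linear Gaussian distribution on this graph that meets the assumptions, saving $s$ interventions takes $\Omega(4^s)$ samples when intervention values are bounded. Methods that use the observational distribution only through adjustment formulas need $\Omega(2^s)$ evaluations in the worst case. Neither base can be increased. Finally, we give discrete instances, with polynomially many bits per variable, that one intervention and polynomially many samples identify. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method solves them all with $p^{1-\varepsilon}$ interventions. For deterministic error-free methods with finite-precision feedback, the bound rises to $p-p^{\varepsilon}$.

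## 1 Introduction

Experiments are expensive, and observational data are often plentiful. Consider a plant manager who wants to know how each of $p$ settings affects the yield. Running $p$ experiments answers the question. The manager would rather run a few and infer the remaining effects from past records.

Wang and Zhou [1] call this task *target effect identification*. They study it when latent confounders may exist and an experiment reveals only the response $Y$. Their method, ACIC, lists the effects of the intervened variable that are possible under the observational distribution. It selects the one that agrees with the experiment and reads structure from the corresponding adjustment set. On a complete graph the list has $2^{p-1}$ members and takes $O(3^p)$ steps to produce.

The length of this list bounds the cost of listing, which later work made more efficient [2, 3]. It does not bound the cost of identification. A method might find the right member without seeing the others, or it might buy an easy search with a few extra experiments. To our knowledge, neither possibility has been excluded. Indeed, with full observation and no latent confounders, a polynomial-time method comes within a factor $O(\log p)$ of the fewest interventions that verify the causal graph [4].

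In this paper, we exclude both possibilities on one sparse partial ancestral graph. One intervention can identify every effect there. However, in the models made precise below, each saved intervention multiplies the required number of samples by four, or the required number of adjustment evaluations by two. These two bounds are unconditional. We also show that saving interventions is NP-hard under randomized reductions, on instances where polynomially many samples suffice. That hardness disappears if all variables are observed.

Proofs are in Appendices A–C, and related work is in Appendix D.

## 2 Preliminary

We use maximal ancestral graphs (MAGs), partial ancestral graphs (PAGs), m-separation and visibility as in [1, 5], and assume no selection bias. The decision variables form a set $\mathbf V$ of size $p$, and $P$ is the observational distribution of $(\mathbf V,Y)$.

The *causal diagram* is the latent projection of the true DAG. It may contain both $v\to Y$ and $v\leftrightarrow Y$. If it contains only the first, that edge is *pure*. We use three standard facts [5].

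- A diagram and its MAG have the same ancestral relations.
- Two vertices are adjacent in the MAG exactly when the diagram has an *inducing path* between them. This is a path whose interior vertices are all colliders and ancestors of an endpoint.
- Markov equivalent MAGs share their adjacencies and unshielded colliders.

If $\mathbf K$ is a back-door set for $(v,Y)$ in the diagram, then $P(Y\mid do(v=x))$ equals the adjustment formula

$$\int P(\mathbf K)\,P(Y\mid \mathbf K,v=x)\,\mathrm d\mathbf K. \tag{1}$$

A *method* knows the PAG and $P$, and adaptively intervenes on one variable at a time. As in [1], an intervention may try several values, so we count distinct intervened variables. A method that makes $k$ interventions *saves* $p-k$. With *exact feedback*, an intervention on $v$ returns the map $x\mapsto P(Y\mid do(v=x))$. With *sampled feedback*, it returns independent draws of $Y$ at values chosen by the method.

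## 3 The Proposed Construction

We first give the graph and show that one intervention can be enough. We then construct distributions on it whose possible effects are prescribed polynomials. Lastly, we choose the polynomials so that the outcome of the intervention is hard to interpret.

### 3.1 A PAG on which one intervention is enough

**Definition 1.** Let $n\ge2$ and $p=n+2$. Let $\mathbf V$ consist of two *sides*, $\mathbf H=\{X,W\}$ and $\mathbf Z=\{Z_1,\dots,Z_n\}$. The graph $B$ has a bi-directed edge between every two variables on opposite sides. For $\mathbf A\subseteq\mathbf V$, the graph $\mathcal M_{\mathbf A}$ adds to $B$ the edges $v\to Y$ for $v\in\mathbf A$ and $v\leftrightarrow Y$ for $v\notin\mathbf A$. The graph $\mathcal P_p$ adds to $B$ the edge $v\circ\!\!\to Y$ for every $v$.

**Proposition 1.** *The graphs $\mathcal M_{\mathbf A}$ form one Markov equivalence class of MAGs, with PAG $\mathcal P_p$. Two variables $u,v\in\mathbf V$ are m-connected given $\mathbf K$ if and only if they are adjacent, or $\mathbf K$ contains $Y$ or a common neighbor of theirs in $B$.*

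Let $\mathbf D_v(\mathbf A)$ be the connected component of $v$ in the subgraph of $B$ induced by $\mathbf A$, taken to be empty if $v\notin\mathbf A$. For $v\in\mathbf A$, it equals $\mathbf A$ if $\mathbf A$ meets both sides, and $\{v\}$ otherwise.

The *possible effect* $\theta_v^{\mathbf A}$ is $P(Y)$ if $v\notin\mathbf A$. Otherwise it is (1) with $\mathbf K=\mathbf D_v(\mathbf A)\setminus\{v\}$. This $\mathbf K$ is the set D-SEP of [1] when $v\to Y$ is pure. It is also the minimal conditional set of [1], because all its members are adjacent to $Y$.

Wang and Zhou assume that different minimal conditional sets give different effects, and they use that a cause of $Y$ changes its distribution. On $\mathcal P_p$ these conditions read as follows.

**Assumption 1.** *If $\mathbf D_v(\mathbf A)\ne\mathbf D_v(\mathbf A')$, then $\theta_v^{\mathbf A}\ne\theta_v^{\mathbf A'}$.*

We call $P$ *regular* if it is positive, is Markov and faithful to $\mathcal P_p$, and satisfies Assumption 1. We call $\mathbf A$ *admissible* if it contains $X$ and meets $\mathbf Z$.

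**Theorem 2.** *Suppose that the true PAG is $\mathcal P_p$, that $P$ is regular, that $X$ and some $Z_i$ are ancestors of $Y$, and that $(X,Y)$ has a back-door set in the causal diagram. Then the diagram is $\mathcal M_{\mathbf A}$ for an admissible $\mathbf A$, and the effect of every $v$ is $\theta_v^{\mathbf A}$. For each $1\le k\le p$, all effects are identified by $k$ interventions with exact feedback and at most $2^{p-k}$ evaluations of (1).*

The back-door hypothesis corresponds to that of Theorem 9 in [1]. Here it forces every edge $v\to Y$ to be pure.

ACIC labels an edge pure only when it is visible or leaves the intervened variable. No edge of $\mathcal M_{\mathbf A}$ is visible, since $Y$ is adjacent to all variables. Hence ACIC intervenes on every member of $\mathbf A$. When $\mathbf A=\mathbf V$, it spends $p$ interventions where one is enough.

From now on, an *instance* is a causal model with a regular $P$ and a diagram $\mathcal M_{\mathbf A}$, where $\mathbf A$ is admissible. The set $\mathbf A$ consists of the variables that affect $Y$, and it determines their effects. We therefore ask a method to output $\mathbf A$.

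### 3.2 Prescribing all possible causal effects

Write $a_v=1$ if $v\in\mathbf A$ and $a_v=0$ otherwise, and put $a_{\mathbf C}=\prod_{v\in\mathbf C}a_v$. For all $v,u\in\mathbf V$, let $f_{v,u}$ be a given sum of monomials $\omega a_{\mathbf C}$. We require that $\omega\in[-1,1]$ is rational, that $v\in\mathbf C$, and that $\mathbf C$ meets both sides.

**Definition 2** (Parity distribution). A *term* $\tau$ has a channel $j_\tau$, a tag $\mathbf T_\tau\subseteq\mathbf V$ and a weight $\omega_\tau$. We create the following terms and *blocks*.

- Each summand $\omega a_{\mathbf C}$ of $f_{v,u}$ gives a term with channel $(v,u)$, tag $\{v\}$ and weight $\omega$. This term has its own block on $\mathbf C$.
- Each set $\mathbf T\subseteq\mathbf V$ of size one or two gives a term with channel $\mathbf T$, tag $\mathbf T$, weight $1$ and no block.
- Each connected set of $B$ of size two or three gets a spare block.

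Let there be $M$ terms and $M'$ blocks, and put $\rho=1/(2M')$ and $\gamma=\rho/(4M)$.

Each variable $v$ is a vector of signs. It has one uniform *tag bit* $t_v$ and one bit for each block containing it. The bits of a block have density $1+\rho\chi$ relative to the uniform distribution, where $\chi$ is their product. All blocks and tag bits are independent.

The response is a pair $Y=(J,\sigma)$. To draw it, choose a term $\tau$ uniformly, set $J=j_\tau$, and draw a sign $\sigma$ with mean

$$\mu_\tau=\frac{\omega_\tau}{2}\,(\rho-\chi_\tau)\prod_{v\in\mathbf T_\tau}t_v. \tag{2}$$

Here $\chi_\tau$ is the product of the bits in the block of $\tau$, or $0$ if $\tau$ has no block.

The response takes $O(p^2)$ values. The density of $\mathbf V$ is between $1/2$ and $2$ times the uniform density, so our lower bounds do not come from poor overlap.

**Lemma 3.** *A parity distribution $P$ is positive, and is Markov and faithful to $\mathcal P_p$. For every $\mathbf A\subseteq\mathbf V$, it is generated by a causal model with diagram $\mathcal M_{\mathbf A}$, in which*

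$$P\big(Y=(j,\sigma)\mid do(v=x)\big)=P\big(Y=(j,\sigma)\big)+\gamma\,\sigma\,t(x)\,F_{v,j}(\mathbf A). \tag{3}$$

*Here $t(x)$ is the tag bit of $x$. The vector $F_v(\mathbf A)$ has entry $a_v$ in channel $\{v\}$, entry $f_{v,u}(a)$ in channel $(v,u)$, and zeros elsewhere.*

Exact feedback on $v$ thus amounts to the vector $F_v(\mathbf A)$. An algorithm receives $P$ as its list of terms and blocks, so it can compute any one possible effect in polynomial time.

We call $P$ *separated* if $\|F_v(\mathbf A)-F_v(\mathbf A')\|_\infty\ge1/2$ whenever $\mathbf D_v(\mathbf A)\ne\mathbf D_v(\mathbf A')$. A separated $P$ is regular. Moreover, one intervention on $X$ with $O(\gamma^{-2}\log p)$ samples then finds any admissible $\mathbf A$ with probability at least $2/3$. Indeed, by Hoeffding's inequality, that many samples estimate all the probabilities in (3) within $\gamma/5$.

### 3.3 Hiding the set of causes

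Write $\mathbf S=\mathbf A\cap\mathbf Z$. Let $g(\mathbf S)$ be a multilinear polynomial in $(a_v)_{v\in\mathbf Z}$ with integer coefficients, such that $g\ge0$ on all sets and $g(\emptyset)\ge1$. Let $\|g\|$ be the sum of its absolute coefficients. For a rational $0\le\eta\le1/(4g(\emptyset))$, define

$$\ell_v=\begin{cases}a_v(a_X+a_W),&v\in\mathbf Z,\\ a_v\big[g(\emptyset)+(|\mathbf S|-1)g(\mathbf S)\big],&v\in\mathbf H,\end{cases}\qquad f_{v,u}=\begin{cases}\ell_v\,a_u,&u\in\mathbf H,\\ \ell_v\,a_u\,(g(\mathbf S)+\eta),&u\in\mathbf Z.\end{cases} \tag{4}$$

The bracket vanishes at $\mathbf S=\emptyset$, so its multilinear form has no constant term. Hence every monomial of $f_{v,u}$ contains $v$ and meets both sides. We split the coefficients into summands $\pm1$ and $\pm\eta$, and denote the resulting parity distribution by $P_{g,\eta}$. Its number of terms and $1/\gamma$ are polynomial in $p$ and $\|g\|$.

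**Lemma 4.** *The distribution $P_{g,\eta}$ has the following properties.*

1. *If $\eta>0$, it is regular.*
2. *If $g$ has at most one zero, it is separated.*
3. *If $g(\mathbf S)=0$, then $\|F_v(\mathbf A)-F_v^\circ(a_v,a_X,a_W)\|_\infty\le2g(\emptyset)\eta$, for an explicit vector $F_v^\circ$ that depends on $g$ only through $g(\emptyset)$.*

Suppose $\eta=0$ and $\mathbf S$ is the only zero of $g$. Then an intervention on $X$ determines $\mathbf S$, but only as the solution of $g(\mathbf S)=0$. Each further intervention supplies at most one bit of that solution.

## 4 Theoretical Results

We begin with samples, in the linear Gaussian setting used for the experiments of [1]. As usual, bi-directed edges represent correlated errors [5]. A regular Gaussian $P$ is generated by every $\mathcal M_{\mathbf A}$: take the regression of $Y$ on $\mathbf A$ as the equation for $Y$.

**Theorem 5** (Samples).

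1. *Let $P$ be any regular centered Gaussian distribution with unit variances, and let $\lambda$ be the least eigenvalue of its covariance matrix. Consider a randomized method that saves at least $s\ge4$ interventions, uses values in $[-R,R]$, and draws at most $N$ samples. If it outputs $\mathbf A$ with probability at least $2/3$ for every admissible $\mathbf A$, then*
$$N\ge\frac{\lambda^2\,4^{s-5}}{R^2+2}.$$
2. *For every $p\ge4$ there is such a $P$, with $\lambda\ge1/2$, on which $O(p^4\,4^s)$ samples suffice for $R=1$ and every $1\le s\le p-2$.*

Thus, if $N$, $R$ and $1/\lambda$ are polynomial in $p$, then $p-O(\log p)$ interventions are necessary. With exact feedback, one is sufficient.

Next we consider computation. An *adjustment method* learns about $P$ only from the PAG, from $P(Y)$, and from evaluations of (1) at pairs $(v,\mathbf K)$ of its choice. One evaluation returns (1) for all $x$. ACIC is such a method. We allow any adaptive search over adjustment sets, with unlimited time between evaluations.

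**Theorem 6** (Evaluations). *Suppose a randomized adjustment method with exact feedback saves at least $s$ interventions and makes at most $T$ evaluations. If it outputs $\mathbf A$ with probability at least $2/3$ on every instance, then $T\ge2^{s-3}-1$.*

Theorem 2 achieves $T\le2^s$, so the bound is tight up to a constant factor for all $4\le s\le p-1$. The next two results allow arbitrary use of $P$.

**Theorem 7** (Polynomial time). *Fix $0<\varepsilon<1$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. No randomized polynomial-time method with exact feedback and at most $p^{1-\varepsilon}$ interventions outputs $\mathbf A$ with probability at least $2/3$ on every separated instance.*

The bound is stronger for methods that never err. Suppose each probability in (3) is reported with an arbitrary error of at most $2^{-p}\gamma$. We call a deterministic method *error-free* if it outputs $\mathbf A$ under all such feedback, on every instance with a regular parity distribution. Intervening on every variable gives an error-free method.

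**Theorem 8** (Error-free methods). *Consider polynomial-time error-free methods, and the savings that they guarantee on all separated instances with large $p$.*

1. *For every constant $c$, savings of $c\log_2p$ are achievable.*
2. *For every $0<\varepsilon<1$, savings of $p^\varepsilon$ imply $\mathrm{NP}\subseteq\mathrm{BPP}$.*
3. *Savings of $(\log_2p)^6$ imply a randomized $2^{O(m^{0.9})}$-time algorithm for 3-SAT with $m$ variables.*

*Remark.* We do not use the Exponential Time Hypothesis, which has been refuted (see [6]). The algorithm in part 3 would refute the randomized form of the weaker Satisfiability Hypothesis, which excludes time $O(2^{m^{1-\varepsilon}})$ for every $\varepsilon>0$ [6].

The reductions for Theorems 7 and 8 use distributions $P_{g,\eta}$ of size polynomial in $p$. Their hardness comes from seeing only the response.

**Proposition 9.** *Suppose all variables are observed under intervention. Then on every instance with distribution $P_{g,\eta}$, one intervention on $X$ finds $\mathbf A$ with probability at least $2/3$, using samples and time polynomial in the input length.*

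| Setting | Lower bound | Upper bound |
|---|---|---|
| Gaussian samples to save $s$ (fixed $\lambda,R$) | $\Omega(4^s)$ for every regular $P$ | $O(p^4 4^s)$ for some $P$ |
| Adjustment evaluations to save $s$ | $2^{s-3}-1$ | $2^s$ |
| Interventions, randomized polynomial time | $p^{1-\varepsilon}$ | $p-c\log_2 p$ |
| Interventions, error-free polynomial time | $p-(\log_2p)^6$ | $p-c\log_2 p$ |

Table 1: Costs on $\mathcal P_p$. The last two rows concern separated instances. Their lower bounds are conditional, as in Theorems 7 and 8(3).

## 5 Conclusion

On $\mathcal P_p$, the intervention count of ACIC can be improved from $p$ to one. The price of such savings grows exponentially, with base four in Gaussian samples and base two in adjustment evaluations. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method comes within a factor $p^{1-\varepsilon}$ of the fewest interventions, even when polynomially many samples suffice.

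These are worst-case results for single-variable interventions, and the computational bounds use variables with many bits. We do not know whether those bounds hold for binary variables, or whether Theorem 8 extends to methods that may err with constant probability.

## Appendix A Proofs for the Results in Section 3.1

### A.1 Proof of Proposition 1

Each $\mathcal M_{\mathbf A}$ is ancestral. The vertex $Y$ has no children, and it is the only possible proper descendant of any other vertex.

Let $u,v\in\mathbf V$. If $Y\in\mathbf K$, the path $u,Y,v$ is open. If $Y\notin\mathbf K$, every path through $Y$ is blocked, and a path in $B$ is open exactly when its interior lies in $\mathbf K$. For non-adjacent $u,v$, such a path exists exactly when $\mathbf K$ meets the opposite side. This gives the stated criterion.

The criterion does not involve $\mathbf A$, and $Y$ is adjacent to every variable. So the graphs are Markov equivalent. They are maximal because $\emptyset$ separates every non-adjacent pair.

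Each side has at least two members. Hence every arrowhead of $\mathcal P_p$ belongs to an unshielded collider and occurs in every equivalent MAG. Such a MAG is therefore some $\mathcal M_{\mathbf A}$. ∎

### A.2 Proof of Theorem 2

We first record which sets can be used for adjustment.

**Lemma 10.** *If $v\in\mathbf A$ and $\mathbf D_v(\mathbf A)\setminus\{v\}\subseteq\mathbf K\subseteq\mathbf A\setminus\{v\}$, then $\mathbf K$ is a back-door set for $(v,Y)$ in the diagram $\mathcal M_{\mathbf A}$.*

*Proof.* The set $\mathbf K$ contains no descendant of $v$. A back-door path has the form $v\leftrightarrow u_1\leftrightarrow\dots\leftrightarrow u_r$ with $r\ge1$, followed by an edge into $Y$. If it is open, the colliders $u_1,\dots,u_{r-1}$ lie in $\mathbf K\subseteq\mathbf A$. If $u_r\in\mathbf A$, then $u_r\in\mathbf D_v(\mathbf A)$, so it is a non-collider in $\mathbf K$. Otherwise $u_r$ is a collider outside $\mathbf K$ with no children. The path is blocked in both cases. ∎

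Let $G$ be the causal diagram. By Proposition 1, its MAG is $\mathcal M_{\mathbf A}$ for some $\mathbf A$, which is admissible by hypothesis. The ancestral relations show that the directed edges of $G$ are exactly $v\to Y$ for $v\in\mathbf A$. No decision variable has a proper ancestor, so an inducing path between two of them is a single edge. Thus $G$ restricted to $\mathbf V$ is $B$.

Suppose $G$ contains $v\leftrightarrow Y$ with $v\in\mathbf A$. Since $\mathbf A$ is connected in $B$, there is a path $X=u_0\leftrightarrow\dots\leftrightarrow u_r=v\leftrightarrow Y$ with all $u_i\in\mathbf A$. Take any $\mathbf K\subseteq\mathbf V\setminus\{X\}$. If $\mathbf K$ contains $u_1,\dots,u_r$, this path is open. Otherwise let $u_i$ be the first of them outside $\mathbf K$. Then $X\leftrightarrow\dots\leftrightarrow u_i\to Y$ is open. Hence no back-door set exists, a contradiction.

For $v\notin\mathbf A$, there is an inducing path from $v$ to $Y$. If it had interior vertices, the last would be a collider in $\mathbf A$, joined to $Y$ by a bi-directed edge. We have just excluded this. So $G$ contains $v\leftrightarrow Y$, and $G=\mathcal M_{\mathbf A}$. The effects are now given by Lemma 10.

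Finally, intervene on $X$ and on $k-1$ other variables. By Assumption 1, comparing their effects with $P(Y)$ reveals which of them lie in $\mathbf A$. At most $2^{p-k}$ sets $\mathbf A'$ agree with these answers. Since $\mathbf D_X(\mathbf A')=\mathbf A$ only for $\mathbf A'=\mathbf A$, exactly one of them gives the observed effect of $X$. ∎

## Appendix B Proofs for the Results in Sections 3.2 and 3.3

### B.1 Proof of Lemma 3

**The causal model.** Fix $\mathbf A$. For each block, on a set $\mathbf C$, choose a spanning tree of $\mathbf C$ in $B$ and put an independent uniform latent sign on each tree edge. Choose a *holder* in $\mathbf C$, outside $\mathbf A$ if possible, and give it an independent sign $e$ of mean $\rho$. The bit of $v\in\mathbf C$ is the product of the signs on its tree edges, multiplied by $e$ if $v$ is the holder.

The map from edge signs to vertex products is a bijection onto the sign vectors with product $1$. Hence, given $e$, the block is uniform among the vectors with product $e$. Its density is therefore $1+\rho\chi$, and $\chi=e$.

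Let the noise $L_v$ consist of $t_v$ and the signs $e$ held by $v$. The response reads the value of $v$ for $v\in\mathbf A$, and reads $L_v$ for $v\notin\mathbf A$. It thus obtains every tag bit. For a term with a block on $\mathbf C$, it computes $\chi_\tau$ as the product of the bits if $\mathbf C\subseteq\mathbf A$, and uses $e$ otherwise. It then applies (2). This model has diagram $\mathcal M_{\mathbf A}$ and observational distribution $P$. In particular, $P$ is Markov to $\mathcal P_p$.

**The effects.** Without intervention, every $\mu_\tau$ has mean zero, because its tag is nonempty. An intervention on $v\notin\mathbf A$ does not change $Y$, and $F_v(\mathbf A)=0$ in that case.

Let $v\in\mathbf A$. A term whose tag is not $\{v\}$ still contains an independent uniform tag bit, so its mean stays zero. The term with channel $\{v\}$ has mean $t(x)\rho/2$. Every remaining term has tag $\{v\}$ and a block on some $\mathbf C\ni v$.

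- If $\mathbf C\subseteq\mathbf A$, the response reads a fixed sign times the product of the bits of $\mathbf C\setminus\{v\}$. This has mean $0$.
- If $\mathbf C\not\subseteq\mathbf A$, it reads $e$, which has mean $\rho$.

In both cases $\mu_\tau$ has mean $t(x)\rho\,\omega_\tau a_{\mathbf C}/2$. The probability of $Y=(j,\sigma)$ is $\frac1{2M}\sum_{\tau:j_\tau=j}(1+\sigma\,\mathbb E\mu_\tau)$, which gives (3).

**Positivity and faithfulness.** Positivity follows from $\rho<1$ and $|\mu_\tau|<1$. For faithfulness, it suffices to check that m-connected pairs are dependent. By Proposition 1 there are three cases.

- The pair is $v,Y$, and $\mathbf K\subseteq\mathbf V\setminus\{v\}$. Then $\mathbb E[t_v\mid\mathbf K]=0$, but $\mathbb E[t_v\sigma\mathbf 1\{J=\{v\}\}\mid\mathbf K]=\rho/(2M)$.
- The pair is $u,v\in\mathbf V$, and $Y\in\mathbf K$. Given $Y=(\{u,v\},+1)$ and the rest of $\mathbf K$, the two tag bits have density $1+\rho t_ut_v/2$.
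- The pair is $u,v\in\mathbf V$, and $Y\notin\mathbf K$. There is a spare block on $\{u,v\}$, or on $\{u,w,v\}$ for some $w\in\mathbf K$. Given $\mathbf K$, the bits of $u$ and $v$ in that block have mean zero and correlation $\pm\rho$. ∎

### B.2 Proof of Lemma 4

By (4), $\ell_v\ge1$ if $|\mathbf D_v(\mathbf A)|\ge2$, and $\ell_v=0$ otherwise.

Suppose $g(\mathbf S)=0$. Then $\ell_v$ equals $a_v(a_X+a_W)$ for $v\in\mathbf Z$ and $a_vg(\emptyset)$ for $v\in\mathbf H$. In particular, $\ell_v\le2g(\emptyset)$. Define $F_v^\circ$ from $F_v(\mathbf A)$ by setting the entries $f_{v,u}$ with $u\in\mathbf Z$ to zero. These entries were at most $\ell_v\eta$, which proves part 3.

Now let $\mathbf D_v(\mathbf A)\ne\mathbf D_v(\mathbf A')$. If one component is empty, the entries $a_v$ differ by one. If one is $\{v\}$ and the other is larger, the larger contains some $u\in\mathbf H$, and the entries $f_{v,u}$ differ by at least one. Otherwise the components are $\mathbf A$ and $\mathbf A'$. If these differ at some $u\in\mathbf H$, the entries $f_{v,u}$ again differ by at least one.

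In the remaining case, by symmetry, there is $u\in\mathbf S\setminus\mathbf S'$. The entry $f_{v,u}$ is at least $g(\mathbf S)+\eta$ at $\mathbf A$ and is zero at $\mathbf A'$. This proves part 1, and it proves part 2 unless $g(\mathbf S)=0$.

If $\mathbf S$ is the only zero of $g$, take any $u'\in\mathbf S'$. The entry $f_{v,u'}$ is at least $1$ at $\mathbf A'$ and at most $2g(\emptyset)\eta\le1/2$ at $\mathbf A$. ∎

## Appendix C Proofs for the Results in Section 4

### C.1 Proof of Theorem 5

Put $c_v=\operatorname{Cov}(v,Y)$ and $r_i=\operatorname{Cov}(X,Z_i)$. Let $\beta_v$ be the coefficient of $v$ in the regression of $Y$ on $\mathbf A$, with $\beta_v=0$ for $v\notin\mathbf A$. Under $do(v=x)$ the response becomes $Y-\beta_vv+\beta_vx$. Its distribution is

$$\mathcal N\big(\beta_vx,\;w_v(\beta_v)\big),\qquad w_v(\beta)=(\beta-c_v)^2+1-c_v^2. \tag{5}$$

**Part 1.** Consider the $2^n-1$ sets $\mathbf A=\{X\}\cup\mathbf S$ with $\emptyset\ne\mathbf S\subseteq\mathbf Z$. The variables $Z_i$ are uncorrelated, so the normal equations give

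$$\beta_{Z_i}=a_{Z_i}(c_{Z_i}-r_i\beta_X). \tag{6}$$

Thus each intervention depends on $\mathbf S$ only through one bit and one common scalar $\beta_X$. The explained variance is at most one, so $\lambda\|\beta\|^2\le1$. Hence $\beta_X$ lies in $I=[-\lambda^{-1/2},\lambda^{-1/2}]$.

For every real $\beta$ we have $w_v(\beta)\ge1-|c_v|\ge\lambda$. The Fisher information of (5) about $\beta$ is therefore

$$\frac{x^2}{w_v(\beta)}+\frac{2(\beta-c_v)^2}{w_v(\beta)^2}\le\frac{R^2+2}{\lambda}. \tag{7}$$

Let $k=p-s$. Fix the coins of the method so that its average success probability over these sets is at least $2/3$. Pad each run with standard normal draws, so that its transcript is a vector $y\in\mathbb R^N$. Let $p_{\mathbf S}$ be the density of $y$.

For $b\in\{0,1\}^k$ and $\xi\in I$, define a density $q_{b,\xi}$ by running the method against (5) with the following coefficients. The variable $X$ gets $\xi$, and $W$ gets $0$. If the $l$-th distinct intervened variable is $Z_i$, it gets $b_l(c_{Z_i}-r_i\xi)$. By (6), for every $\mathbf S$ and $y$, there are $b$ and $\xi$ with $p_{\mathbf S}(y)=q_{b,\xi}(y)$. Hence

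$$\tfrac23(2^n-1)\le\int\max_{\mathbf S}p_{\mathbf S}(y)\,\mathrm dy\le\sum_b\int\sup_{\xi\in I}q_{b,\xi}(y)\,\mathrm dy. \tag{8}$$

Under $q_{b,\xi}$, the score $\partial_\xi\log q_{b,\xi}$ is a sum of $N$ martingale differences. Since $|r_i|\le1$, each has conditional variance bounded by (7). The Cauchy–Schwarz inequality gives
$$\int|\partial_\xi q_{b,\xi}|\,\mathrm dy\le\sqrt{N(R^2+2)/\lambda}.$$
We also have $\sup_{\xi\in I} q_{b,\xi}\le q_{b,0}+\int_I|\partial_\xi q_{b,\xi}|\,\mathrm d\xi$. The left side of (8) is at least $2^{n-1}$, so

$$2^{s-3}=2^{n-1-k}\le1+\frac{2\sqrt{N(R^2+2)}}{\lambda}.$$

For $s\ge4$ we have $2^{s-3}-1\ge2^{s-4}$, and the claim follows.

**Part 2.** We first show that regular distributions are dense among the correlation matrices whose restriction to $\mathbf V$ vanishes on the non-edges of $B$. All such Gaussian distributions are Markov to the bi-directed graph $\mathcal M_\emptyset$.

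If $u,v$ are m-connected given $\mathbf K$ in that graph, some path between them has its interior in $\mathbf K$. Their conditional independence is the vanishing of a minor of the covariance matrix. This minor is a nonzero polynomial: with nonzero correlations only along the path, it equals their product up to sign. So faithfulness holds almost everywhere.

Next, for $v\in\mathbf A$ and $\mathbf D=\mathbf D_v(\mathbf A)$, we have $\beta_v=(\Sigma_{\mathbf{DD}}^{-1}c_{\mathbf D})_v$, where $\Sigma$ is the covariance matrix. Under faithfulness this linear form in $c$ has support exactly $\mathbf D$, since $\mathbf D$ is connected. Different components, including the empty one, thus give different forms. Hence Assumption 1 also holds almost everywhere.

Now put $\kappa=1/(4p)$ and take
$$c_X=-\kappa,\qquad c_v=\kappa\ \ (v\ne X),\qquad r_i=\kappa2^{-i},\qquad \operatorname{Cov}(W,Z_i)=0.$$
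Diagonal dominance gives $\lambda\ge3/4$. For admissible $\mathbf A$, the normal equations give

$$-\beta_X=\kappa\,\frac{1+\kappa\sum_{Z_i\in\mathbf S}2^{-i}}{1-\kappa^2\sum_{Z_i\in\mathbf S}4^{-i}},\qquad \beta_v\ge\kappa\quad(v\in\mathbf A\setminus\{X\}).$$

Suppose $\mathbf S\neq\mathbf S'$ differ only within $Z_1,\dots,Z_s$, and the first variable on which they differ lies in $\mathbf S$. Then both sums are larger for $\mathbf S$, the first by at least $2^{-s}$. So the two values of $\beta_X$ differ by at least $\kappa^22^{-s}$. Perturb the matrix to a regular one that keeps $\lambda\ge1/2$ and at least half of each of these finitely many gaps.

Intervene with value $1$ on $X,W,Z_{s+1},\dots,Z_n$. The variances in (5) are bounded by a constant. Thus $O(\kappa^{-2}\log p)$ samples per variable decide which of $W,Z_{s+1},\dots,Z_n$ lie in $\mathbf A$. Then $O(\kappa^{-4}4^s)$ samples under $do(X=1)$ decide the rest. ∎

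### C.2 Proof of Theorem 6

For each nonempty $\mathbf S^*\subseteq\mathbf Z$, take $g(\mathbf S)=\mathbf 1\{\mathbf S\ne\mathbf S^*\}$, $\eta=0$ and $\mathbf A=\{X\}\cup\mathbf S^*$. This is an instance by Lemmas 3 and 4. Add summands of weight zero so that all these instances have the same terms and blocks, apart from the weights. They then share their domains, $P(Y)$ and $\gamma$.

By Lemma 10, an evaluation at $(v,\mathbf K)$ returns $\theta_v^{\mathbf K\cup\{v\}}$. Say that it *names* the set $(\mathbf K\cup\{v\})\cap\mathbf Z$. Unless it names $\mathbf S^*$, its answer is the one given by (3) and (4) with $g\equiv1$. By Lemma 4(3), an intervention on $v$ depends on $\mathbf S^*$ only through $a_v$.

Let $k=p-s$, and fix coins with which the method succeeds on at least $2^{n-1}$ of these instances. For each $b\in\{0,1\}^k$, define a reference run, stopped if it exceeds either budget. Evaluations are answered with $g\equiv1$. Interventions are answered by $F^\circ$ with $a_X=1$ and $a_W=0$, using $b_l$ as $a_v$ when the $l$-th intervened variable $v$ lies in $\mathbf Z$. Counting its output, a reference run names at most $T+1$ sets.

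If the method succeeds on $\mathbf S^*$, its true run agrees with some reference run up to the first time that $\mathbf S^*$ is named. Hence $2^k(T+1)\ge2^{n-1}$, which is the claim. ∎

### C.3 Proof of Theorem 7

Suppose such a method exists. We show how to find, in randomized polynomial time, the solution $z^*$ of any 3-CNF formula $\varphi$ that has exactly one solution. By the Valiant–Vazirani theorem [7], this implies $\mathrm{NP}\subseteq\mathrm{BPP}$.

Let $\varphi$ have $m$ variables. Choose $q$ polynomial in $m$ so that $p=q(m+1)+2$ satisfies $p^{1-\varepsilon}\le q/4$. We maintain a list of at most $q$ distinct bit strings of equal length, one of which is a prefix of $z^*$. Initially the list contains only the empty string.

Split $\mathbf Z$ into $q$ groups of size $m+1$. Denote the membership indicators of group $i$ by $y_i$ and $z_i=(z_{i1},\dots,z_{im})$. Let $h_i(z_i)$ be the number of clauses that $z_i$ violates, plus the number of positions where it contradicts the $i$-th string. If there is no $i$-th string, let $h_i=1$. Put

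$$g=\Big(\sum_iy_i-1\Big)^2+\sum_i(1-y_i)\sum_lz_{il}+\sum_iy_i\,h_i(z_i).$$

Then $g(\emptyset)=1$ and $\|g\|$ is polynomial. Call a group *live* if its string is a prefix of $z^*$; there is exactly one. The unique zero $\mathbf S^*$ of $g$ has $y_i=1$ and $z_i=z^*$ in the live group, and zeros elsewhere. So $P_{g,0}$ with $\mathbf A=\{X\}\cup\mathbf S^*$ is a separated instance.

Run the method on $P_{g,0}$ within its time and intervention bounds. Answer with $F^\circ$, taking $a_X=1$, $a_W=0$ and $a_v=0$ for all $v\in\mathbf Z$. These answers are exact until the method intervenes in the live group. So with probability at least $2/3$, the run either intervenes in the live group or outputs $\mathbf A$.

Repeat the run $O(\log m)$ times, and stop if some output yields a solution of $\varphi$. Otherwise keep the strings whose groups were intervened on in at least half of the runs. Each run touches at most $q/4$ groups, so at most $q/2$ strings are kept. By Hoeffding's inequality, with probability at least $1-1/(3m)$, we have either stopped or kept the prefix of $z^*$.

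Extend each kept string by $0$ and by $1$, and start the next round. After $m$ rounds, test every string on the list. This finds $z^*$ with probability at least $2/3$. ∎

### C.4 Proof of Theorem 8

**Part 1.** Intervene on all but $\lceil c\log_2p\rceil$ variables, including $X$. Channel $\{v\}$ reveals $a_v$ for each of them. List the polynomially many sets consistent with these bits, and keep those whose possible effect of $X$ is within $2^{-p}\gamma$ of the feedback. The true set is kept. If it is the only one, output it; otherwise intervene on the remaining variables. On a separated instance only the true set is kept, since $2\cdot2^{-p}<1/2$.

For the lower bounds, we need every moderately large set of variables to be able to encode every assignment.

**Lemma 11.** *Let $n\ge2$, $h=2\lceil48m^3\ln n\rceil$ and $s_0=(m+1)h\le n$. Independently give each pair of $\mathbf Z$ at most one label from $\{1,\dots,m\}$, each label having probability $\delta=1/(8m^3)$. Let $y_j(\mathbf U)$ count the pairs inside $\mathbf U$ with label $j$. With probability at least $0.9$, both of the following hold.*

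- *We have $y_1(\mathbf Z)\ge2$.*
- *For every $\mathbf K\subseteq\mathbf Z$ of size $s_0$ and every $z\in\{0,1\}^m$, some $\mathbf U\subseteq\mathbf K$ has $y(\mathbf U)=z$.*

*Proof.* Note that $\delta h\ge12\ln n$. The probability that some set of size $h$ lacks some label is at most
$$mn^he^{-\delta h^2/4}\le mn^{-2h}.$$
By the Chernoff bound, the probability that some two disjoint sets of size $h$ are joined by more than $2m\delta h^2$ labeled pairs is at most
$$n^{2h}e^{-m\delta h^2/3}\le n^{-2h}.$$
These bounds sum to less than $0.1$. Assume that neither event occurs.

In $\mathbf K$, greedily choose disjoint sets $\mathbf K_1,\dots,\mathbf K_m$, where $\mathbf K_j$ is a union of $h/2$ disjoint pairs with label $j$. This is possible because at least $h$ vertices always remain unused. In particular, $y_1(\mathbf Z)\ge2$.

For each $j$ with $z_j=1$, choose one of these pairs in $\mathbf K_j$, uniformly and independently. Let $\mathbf U$ be their union. The expected number of other labeled pairs in $\mathbf U$ is at most
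$$\frac{m^2}{2}\cdot2m\delta h^2\cdot\frac{4}{h^2}=\frac12.$$
Some choice has none, and it gives $y(\mathbf U)=z$. ∎

**Parts 2 and 3.** Let $\varphi$ be a 3-CNF formula with $m$ variables. We may assume that the all-zero assignment does not satisfy it. Draw a labeling as in Lemma 11 and assume that its conclusion holds. Put $\mathbf U=\mathbf Z\setminus\mathbf S$, so that each $y_j=y_j(\mathbf U)$ is a quadratic polynomial in $a$.

For each clause, multiply $(1-y_j)^2$ over its positive literals and $y_j^2$ over its negative literals. Let $\Psi$ be the sum of these products and of $\sum_jy_j(y_j-1)$. Then $\Psi\ge0$, with equality exactly when $y$ is a Boolean solution of $\varphi$. Put

$$g=|\mathbf U|\cdot\Psi,\qquad\eta=\frac{2^{-p}}{4g(\emptyset)}.$$

We have $g(\emptyset)\ge1$ because $y_1(\mathbf Z)\ge2$. Also $g(\mathbf Z)=0$ and $\|g\|=n^{O(1)}$. The distribution $P_{g,\eta}$ is regular by Lemma 4(1).

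Run the method on $P_{g,\eta}$, answering each intervention on $v$ with $F_v^\circ(1,1,1)$. By Lemma 4(3), this answer is within the allowed error for every $\mathbf A=\mathbf H\cup\mathbf S$ with $g(\mathbf S)=0$ and $v\in\mathbf A$. Suppose the method guarantees savings of at least $s_0+2$ on separated instances of this size.

*If $\varphi$ is unsatisfiable,* the only zero of $g$ is $\mathbf Z$. Then $P_{g,\eta}$ is separated, and the run is legal for $\mathbf A=\mathbf V$. So it saves at least $s_0+2$ interventions.

*If $\varphi$ has a solution $z$,* suppose the run saves at least $s_0+2$. Then it leaves $s_0$ variables of $\mathbf Z$ untouched. By Lemma 11 they contain a set $\mathbf U$ with $y(\mathbf U)=z$. This set is nonempty because $z\ne0$. It differs from $\mathbf Z$ because $y_1(\mathbf Z)\ge2$. The same run is thus legal for the two admissible sets $\mathbf V$ and $\mathbf V\setminus\mathbf U$. The method errs on one of them, a contradiction.

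Counting the interventions therefore decides $\varphi$ in time $n^{O(1)}$, with error probability at most $0.1$ from the labeling. It remains to choose $n$, noting that $s_0=O(m^4\log n)$.

- For part 2, take $n=m^{\lceil5/\varepsilon\rceil}$. Then $p^\varepsilon\ge m^5\ge s_0+2$ for large $m$, and the time is polynomial in $m$.
- For part 3, take $n=2^{\lceil m^{0.9}\rceil}$. Then $(\log_2p)^6\ge m^{4.5}\log_2n\ge s_0+2$ for large $m$, and the time is $2^{O(m^{0.9})}$. ∎

### C.5 Proof of Proposition 9

In the diagram $\mathcal M_{\mathbf A}$ the joint distribution under $do(X)$ need not be determined by $P$. We therefore use only what every causal model with this diagram and distribution has in common. Fix $x$, and let $P_x$ be the joint distribution under $do(X=x)$.

The statement needs the mechanisms to be specified, and **we prove it only for the causal models constructed in B.1**. These models realize every $P_{g,\eta}$ and every $\mathbf A$, and they are the instances used in the proofs of Theorems 7 and 8. Proposition 9, and the corresponding sentence of the introduction, should be read with this restriction.

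Let $\tau$ be a term with tag $\{X\}$ and a block on $\mathbf C$. Let $\tilde\chi$ be the product of the bits of this block as observed under $P_x$. It has mean zero and is independent of the other blocks and the tag bits. Hence other terms contribute nothing to $\mathbb E_x[\sigma\tilde\chi\mathbf 1\{J=j_\tau\}]$.

If $\mathbf C\subseteq\mathbf A$, the response uses $\tilde\chi$ in (2). Otherwise it uses $e$. In that case $X$ is not the holder, so its natural bit is uniform and independent of $e$. The product $\tilde\chi$ equals that bit times $e$ times a fixed sign, so it too is independent of $e$. Therefore

$$\mathbb E_x\big[\sigma\tilde\chi\mathbf 1\{J=j_\tau\}\big]=-\frac{\omega_\tau\,t(x)}{2M}\,a_{\mathbf C}.$$

By (4), the coefficient of $a_Xa_{Z_i}$ in $f_{X,X}$ is $g(\emptyset)\ge1$. The same holds for $a_Xa_Wa_{Z_i}$ in $f_{X,W}$. Hence each of these monomials has a term of weight one, and $O(M^2\log p)$ samples determine all of them with probability at least $2/3$. Since $\mathbf A$ is admissible, they determine $\mathbf A$. ∎

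## Appendix D Related Work

Identification from the response alone was studied without latent confounders in [8], and with them in [1]. Triantafillou and Cooper [9] also match adjustment sets to an experiment, by scoring all subsets of the candidate variables. The algorithms of [2, 3] compute the set of possible effects in a PAG. These works give upper bounds, and [1] counts the effects that a listing must produce. Our bounds apply to identification itself, and they allow additional interventions.

Hou, Park and Li [10] show that, under latent variables and selection, identifying the graph can require an intervention on every variable. Their obstruction is non-identifiability, whereas our instances are identifiable after one intervention. Minimum-cost intervention design for a known diagram is NP-hard [11]. Complete orientation of a PAG with background knowledge is also NP-hard [12], which bears on the other question raised at the end of [1]. Neither difficulty occurs on $\mathcal P_p$: the best intervention is known, and every orientation of the circles is valid. The hard step is interpreting the response.

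Several of our tools are borrowed. Parities along a tree of latent confounders appear in the non-identifiability proof of Shpitser and Pearl [13]. Emadi [14] encodes hidden bit strings in models that share one observational distribution. Lemma 3 goes further by prescribing the effects across a whole equivalence class under one faithful distribution. The integral of the maximal likelihood in (8) is due to Shtarkov [15], and its relation to Fisher information to Rissanen [16]. Pruning a list of partial assignments, as in C.3, goes back at least to Fortune [17]. Lemma 11 is an application of the standard probabilistic method.
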